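# The Price of Tuning α: A Single Random Projection for Dimension Reduction in Every $l_\alpha$ ($0<\alpha\le 2$)

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of *stable random projections* approximates $l_\alpha$ distances in $\mathbb R^D$ within a factor $1\pm\epsilon$ from $O(\epsilon^{-2})$ projections, provided that $\alpha$ is fixed in advance. In practice $\alpha$ is often a tuning parameter. We determine the cost of choosing it *after* the data have been projected and discarded. If $\alpha$ may be any number in $[a,b]\subset(0,2]$, then for small $\epsilon\ge D^{-1/3}$ the optimal number of linear projections is, up to absolute constants,

$$\epsilon^{-2}\min\Big\{\log D,\ 1+\sqrt{\log D\cdot\log(b/a)}\Big\}.$$

This rate is attained by a closed-form, unbiased *multilevel power* estimator. For a fixed interval, the overhead is $\sqrt{\log D}$, whereas stable projections and the best previous universal sketch both pay $\log D$. In data streams with deletions, the optimal memory is $\Theta(\epsilon^{-2}\log^{3/2}D)$ bits.

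## 1 Introduction

Many learning algorithms access a data matrix $\mathbf A\in\mathbb R^{n\times D}$ only through the distances between its rows. If $x\in\mathbb R^D$ is the difference of two rows, their $l_\alpha$ distance is

$$d_{(\alpha)}=\sum_{i=1}^D|x_i|^\alpha .$$

When $\mathbf A$ is too large to keep, one stores $\mathbf{AR}$ for a random $\mathbf R\in\mathbb R^{D\times k}$ and estimates $d_{(\alpha)}$ from $\mathbf R^{\mathsf T}x$. In stable random projections [10, 13, 14], the entries of $\mathbf R$ are i.i.d. $S(\alpha,1)$, where $S(\alpha,d)$ has characteristic function $e^{-d|t|^\alpha}$. The projected values are then i.i.d. $S(\alpha,d_{(\alpha)})$.

Li and Hastie [14] gave one formula, the *fractional power* estimator, that is nearly efficient for all $0<\alpha\le2$. They also proposed treating $\alpha$ as a tuning parameter. Their matrix $\mathbf R$, however, depends on $\alpha$. Each new value requires another pass over the data, which may no longer exist. *How many projections are needed if $\alpha$ is chosen only after projecting?*

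Fix $0\le a\le b\le2$ with $b>0$. If $a=0$, we read $[a,b]$ as $(0,b]$. A *linear sketch* consists of a random matrix $\mathbf R\in\mathbb R^{D\times k}$, with any distribution, and an estimator $\hat d_{(\alpha)}$ computed from $(\mathbf R,\mathbf R^{\mathsf T}x,\alpha)$. We call it *$\epsilon$-accurate on $[a,b]$* if

$$\Pr\big(|\hat d_{(\alpha)}-d_{(\alpha)}|\le\epsilon\, d_{(\alpha)}\big)\ge \tfrac23\qquad\text{for every }x\in\mathbb R^D\text{ and every }\alpha\in[a,b].$$

Throughout, $D\ge3$, logarithms are natural, and

$$L=\log D,\qquad \Lambda=\log(b/a),\qquad \kappa=\min\big\{L,\ 1+\sqrt{L\Lambda}\big\}.$$

The symbols $c,C,\epsilon_0$ denote positive absolute constants.

### 1.1 Our Contribution: the *Multilevel Power* Estimator and Its Optimality

**Theorem.** *For $\epsilon\le\epsilon_0$ and $D\ge\epsilon^{-3}$, the smallest $k$ for which some linear sketch is $\epsilon$-accurate on $[a,b]$ satisfies*

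$$c\,\kappa/\epsilon^2\ \le\ k\ \le\ C\,\kappa/\epsilon^2 .$$

The upper bound follows from Lemma 2 and Chebyshev's inequality, and the lower bound is Lemma 3. Lemma 4 shows that a collection of stable projections with different exponents has a quadratically larger overhead. Lemma 5 gives the optimal memory in bits.

The idea is to bend the power law. A stable variable is a sum of jumps $\pm e^{-u}$ whose log-intensity is linear in $u$, with slope $\alpha$. We use a concave log-intensity whose slope drifts slowly from $b$ to $a$, and we thin the jumps at about $\log D$ different rates. For each $\alpha$, the jumps then look $\alpha$-stable over a long range. For a fixed interval, about $\sqrt{\log D}$ of the rates contribute to each $d_{(\alpha)}$.

### 1.2 Applications

- *Model selection.* The exponent in a nearest-neighbor rule, or in the kernel $\exp(-\rho\, d_{(\alpha)})$ of [4], can be cross-validated on the projected data. Section 3.1 gives a guarantee for all pairs and all $\alpha$ at once.
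- *Data streams.* One sketch, maintained under additions and subtractions, answers later queries about any frequency moment in $[a,b]$.

## 2 Previous Estimators

- *One exponent.* The sample median [10], geometric mean [13] and fractional power [14] estimators use $O(\epsilon^{-2})$ stable projections. In streams with deletions, a fixed $\alpha$ costs $\Theta(\epsilon^{-2}\log D)$ bits [12].
- *Nearby exponents.* Harvey, Nelson and Onak [9] interpolate between stable sketches with exponents very close to 1 in order to estimate entropy.
- *Universal sketches.* Sketches based on heavy hitters estimate large classes of sums $\sum_i f(x_i)$, at a cost of several logarithmic factors [2]. The best bound we know for our problem is due to Wang [17]. For polynomially bounded integer data, his *symmetric Poisson tower* handles all $\alpha\in[0,2]$, and many other functions, with $O(\epsilon^{-2}\log D)$ projections and $O(\epsilon^{-2}\log^2D)$ bits.

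We borrow several ideas. Wang [17] writes $|x|^\alpha$ as a mixture of the functions $1-\cos tx$ and estimates these from Poisson projections at many rates, extending an idea of Cohen [6]. Pettie and Wang [15] project with a general Lévy process at geometrically spaced times, in order to estimate the sum defined by its own characteristic exponent. Telescoping over a random level comes from multilevel Monte Carlo [8, 16], and telescoping over accuracies was recently used for norm estimation in [18]. The gain here comes from the choice of jump measure, together with a variance bound that exploits it.

## 3 The Multilevel Power Estimator

Let $\nu$ be a finite measure on $(0,1]$, and put

$$m_\alpha=\int y^\alpha\,\nu(dy),\qquad \psi(t)=\int(1-\cos ty)\,\nu(dy),\qquad \Psi(t)=\sum_{i=1}^D\psi(tx_i).$$

A *column of level $\ell$* has i.i.d. entries with characteristic function $\exp(-2^{-\ell}\psi)$. Each entry is the sum, with random signs, of the points of a Poisson process of intensity $2^{-\ell}\nu$. The projection of $x$ on such a column has characteristic function $\exp(-2^{-\ell}\Psi)$.

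We use the following combinations of $\alpha$th powers, where $|e|$ is the number of nonzero entries of $e$:

$$H_p(X_1,\dots,X_p)=-\sum_{e\in\{-1,0,1\}^p}\big(-\tfrac12\big)^{|e|}\,\Big|\sum_{j=1}^p e_jX_j\Big|^\alpha .$$

For example, $H_1=|X_1|^\alpha$ and $H_2=|X_1|^\alpha+|X_2|^\alpha-\frac12|X_1+X_2|^\alpha-\frac12|X_1-X_2|^\alpha$.

**Lemma 1.** *For $0<\alpha<2$, let $\mu(dt)=c_\alpha t^{-1-\alpha}dt$ on $(0,\infty)$, where $c_\alpha=\frac2\pi\Gamma(1+\alpha)\sin\frac{\pi\alpha}2$. Then*

$$H_p=\int\prod_{j=1}^p(1-\cos tX_j)\,\mu(dt),\qquad \int\Psi\,d\mu=m_\alpha d_{(\alpha)}. \tag{1}$$

*For $\alpha=2$, $H_p=0$ when $p\ge2$. In both cases $0\le H_{p+1}\le2H_p$.*

**Proof:** The coefficients $(-\frac12)^{|e|}$ sum to zero. Expanding the product therefore gives

$$\prod_j(1-\cos tX_j)=-\sum_e\big(-\tfrac12\big)^{|e|}\Big(1-\cos\big(t\textstyle\sum_je_jX_j\big)\Big).$$

Both identities in (1) now follow from the classical formula $\int(1-\cos ty)\,\mu(dt)=|y|^\alpha$. For $\alpha=2$, compare the coefficients of $t^2$. The last claim follows from $0\le1-\cos\le2$. ∎

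**The jump measure.** If $\Lambda\le L$, put $r=\min\{L^2,L/\Lambda\}\ge1$, and let $\nu$ be the image under $u\mapsto e^{-u}$ of

$$b\Big(1+\frac{bu}r\Big)^r du,\qquad 0\le u\le u_{\max}=\frac{r+\sqrt r}a-\frac rb . \tag{2}$$

If $\Lambda>L$, let $\nu$ be the unit mass at 1, which is the jump measure of [17].

**The matrix.** Put

$$T=\lceil\log_2(2D^5)\rceil,\qquad \pi_\ell=\frac{T}{(T+\ell-1)(T+\ell)},\quad \ell=1,2,\dots$$

The $\pi_\ell$ sum to 1. The matrix $\mathbf R$ consists of $k/6$ independent groups of six columns. In each group we draw $\ell$ with probability $\pi_\ell$. We then draw, independently, two columns of level 0 and four columns of level $\ell$. Let $X_1,\dots,X_6$ be the projections of $x$ on these columns. Nothing in this construction depends on $\alpha$.

The estimator is defined in Lemma 2, which is proved in Appendix A.

**Lemma 2.** *Let $\hat d_{(\alpha),mp}$ be the average, over the $k/6$ groups, of*

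$$\frac1{m_\alpha}\left[H_1(X_1)+\frac12H_2(X_1,X_2)+\frac{2^\ell}{\pi_\ell}\Big(H_3(X_3,X_4,X_5)-\frac14H_4(X_3,X_4,X_5,X_6)\Big)\right]. \tag{3}$$

*For every $x\in\mathbb R^D$ and $\alpha\in[a,b]$, this estimator is nonnegative, and*

$$\mathrm E\big(\hat d_{(\alpha),mp}\big)=d_{(\alpha)},\qquad \mathrm{Var}\big(\hat d_{(\alpha),mp}\big)\le C\,\frac{\kappa}{k}\,d_{(\alpha)}^2 .$$

Once the constant $m_\alpha$ is computed, an estimate costs $O(k)$ evaluations of $\alpha$th powers. It uses only the projected data and the levels, so $\mathbf R$ can be discarded.

### 3.1 Special cases

When $\log(b/a)=O(1/\log D)$, the relative variance is $O(1/k)$, as for stable projections. For a fixed interval such as $[1,2]$, it is $O(\sqrt{\log D}/k)$. For the whole range $(0,2]$ it is $O((\log D)/k)$, with no assumption on the magnitudes of the data.

For integer data with $|x_i|\le D^q$, all $d_{(\alpha)}$ with $0\le\alpha\le\epsilon/(qL)$ agree within a factor $e^\epsilon$. For fixed $q$, therefore, $O\big(\epsilon^{-2}\sqrt{L\log(L/\epsilon)}\big)$ projections cover all of $[0,2]$, including the Hamming distance.

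There is also a Johnson–Lindenstrauss type guarantee that is uniform in $\alpha$. For $a>0$, with

$$k=O\Big(\frac{\kappa}{\epsilon^2}\log\frac{n(2+L\Lambda/\epsilon)}{\delta}\Big), \tag{4}$$

we recover all pairwise distances for all $\alpha\in[a,b]$ within $1\pm\epsilon$, with probability $1-\delta$. To see this, take a grid containing $a$ and $b$ with consecutive ratios at most $e^{\epsilon/(3L)}$. Medians of independent estimates and a union bound give accuracy $\epsilon/3$ for all pairs and all grid points. If $\alpha'\ge\alpha$ is the next grid point, then

$$d_{(\alpha')}^{\alpha/\alpha'}\le d_{(\alpha)}\le D^{1-\alpha/\alpha'}d_{(\alpha')}^{\alpha/\alpha'}\le e^{\epsilon/3}d_{(\alpha')}^{\alpha/\alpha'},$$

so we may report $\hat d_{(\alpha')}^{\,\alpha/\alpha'}$.

### 3.2 Optimality Among All Linear Sketches

The Cramér–Rao comparison in [14] fixes the distribution of $\mathbf R$. The next bound allows any $\mathbf R$ and any estimator.

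**Lemma 3.** *Let $\epsilon\le\epsilon_0$ and $D\ge\epsilon^{-3}$. Every linear sketch that is $\epsilon$-accurate on $[a,b]$ has $k\ge c\,\kappa/\epsilon^2$.*

The proof is in Appendix B. It builds about $\kappa$ blocks of coordinates, each of which dominates $d_{(\alpha)}$ at its own exponent and carries one unknown parameter. It then shows that $k$ projections contain only $O(k)$ Fisher information about all these parameters together.

### 3.3 Comparing with Stable Projections

The obvious alternative is to spread stable projections over a grid of exponents and interpolate. Appendix C shows that no grid and no interpolation rule is competitive.

**Lemma 4.** *Let $\epsilon\le\epsilon_0$, $D\ge\epsilon^{-3}$ and $0<\Lambda\le L$. Suppose that the entries of $\mathbf R$ are independent, and that those in column $j$ are $S(\alpha_j,1)$, for arbitrary fixed $\alpha_1,\dots,\alpha_k\in(0,2]$. If an estimator computed from $(\mathbf R^{\mathsf T}x,\alpha)$ is $\epsilon$-accurate on $[a,b]$, then $k\ge c\,L\Lambda/\epsilon^2$.*

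For $1/L\le\Lambda\le L$, this overhead is of order $\kappa^2$, against $\kappa$ for the multilevel power estimator.

### 3.4 Memory in Data Streams

Suppose $x$ starts at zero and receives integer updates of total absolute value at most $D^q$. The exponent $\alpha$ is revealed at the end. As in [15, 17], random bits are supplied by an oracle and do not count as memory. The following lemma is proved in Appendix D.

**Lemma 5.** *Fix $0<a<b\le2$ and a sufficiently large constant $q=q(a)$. Let $\epsilon\le\epsilon_0$ and $D\ge\epsilon^{-3}$. The optimal memory of a one-pass algorithm that is $\epsilon$-accurate on $[a,b]$ is $\Theta(\epsilon^{-2}\log^{3/2}D)$ bits. The lower bound holds for all algorithms, linear or not.*

## 4 Discussion

The square root has a geometric explanation. The function $\alpha\mapsto\log d_{(\alpha)}$ is convex. On a fixed interval it varies by $O(\log D)$, after $x$ is scaled so that $\max_i|x_i|=1$. Such convex functions have about $\sqrt{\log D}$ degrees of freedom at unit resolution, as in the metric entropy of planar convex sets [7]. A grid of stable projections does not reach this count, because the function may bend sharply between two grid points.

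Our results concern rates. The constants in the proofs are large, and we do not claim a practical advantage at moderate $D$. We have not shown that the logarithmic factor in (4) is optimal. Lemma 5 requires a fixed $a>0$, and it leaves open the optimal number of bits for the whole range $[0,2]$.

## 5 Conclusion

The exponent in $l_\alpha$ dimension reduction can be chosen after the data are gone. Compared with a known exponent, this multiplies the number of projections by a factor of order $\min\{\log D,\,1+\sqrt{\log D\log(b/a)}\}$. The multilevel power estimator attains this factor, and no linear sketch does better.

## A Proof of Lemma 2

Write $d=d_{(\alpha)}$, and write the bracket in (3) as $V_0+V_1$, where $V_0=H_1+\frac12H_2$. The two terms are independent, and Lemma 1 gives

$$0\le V_0\le2|X_1|^\alpha,\qquad 0\le V_1\le 2^\ell\pi_\ell^{-1}H_3 . \tag{5}$$

**Step 1: the mean.** If $\alpha=2$, then $V_1=0$ and $\mathrm EV_0=\mathrm EX_1^2=m_2d$.

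For $\alpha<2$, put $z_\ell=1-\exp(-2^{-\ell}\Psi)$ and $Q(z)=z+z^2/2$. Since $z_{\ell-1}=2z_\ell-z_\ell^2$,

$$2^\ell Q(z_\ell)-2^{\ell-1}Q(z_{\ell-1})=2^\ell\big(z_\ell^3-\tfrac14z_\ell^4\big).$$

Also $2^\ell Q(z_\ell)\to\Psi$ as $\ell\to\infty$. Hence

$$\Psi=z_0+\tfrac12z_0^2+\sum_{\ell\ge1}2^\ell\big(z_\ell^3-\tfrac14z_\ell^4\big),$$

with all terms nonnegative. By (1), independent projections of level $\ell$ satisfy $\mathrm EH_p=\int z_\ell^p\,d\mu$. Integrating the last display gives $\mathrm E(V_0+V_1)=m_\alpha d$.

**Step 2: the jump measure.** For $\alpha<2$, put

$$\bar\mu(t)=\mu((t,\infty))=\frac{c_\alpha}\alpha t^{-\alpha},\qquad \gamma=\sup_{t>0}\frac{\psi(t)\bar\mu(t)}{m_\alpha}.$$

We claim that

$$\nu((0,1])\le D^4,\qquad m_\alpha\ge\tfrac12,\qquad T\gamma\le40\kappa, \tag{6}$$

where the first two bounds also hold at $\alpha=2$. Note that $T\le10L$.

If $\Lambda>L$, the mass and $m_\alpha$ both equal 1. Since $1-\cos t\le2t^\alpha$ and $c_\alpha/\alpha\le\Gamma(1+\alpha)\le2$, we have $\gamma\le4$. As $\kappa=L$, (6) holds.

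Now let $\Lambda\le L$. The mass of (2) is at most

$$(1+bu_{\max}/r)^{r+1}=\big(\tfrac ba(1+r^{-1/2})\big)^{r+1}\le e^{2r\Lambda+2\sqrt r}\le D^4 .$$

For $u\ge0$ let $h(u)=b(1+bu/r)^re^{-\alpha u}$, so that $m_\alpha=\int_0^{u_{\max}}h$. The function $h$ is largest at $u_*=r/\alpha-r/b$. For $u\ge u_*$,

$$(\log h)''(u)=-\frac r{(u+r/b)^2}\ge-\frac{\alpha^2}r .$$

Thus $h\ge e^{-1/2}h(u_*)$ on $[u_*,u_*+\sqrt r/\alpha]$, an interval contained in $[0,u_{\max}]$. Since $h(u_*)\ge h(0)=b\ge\alpha$,

$$m_\alpha\ge e^{-1/2}h(u_*)\sqrt r/\alpha\ge\tfrac12 .$$

On the other hand, the substitution $v=te^{-u}$ gives

$$\alpha\,\psi(t)\bar\mu(t)=\int_0^{u_{\max}}h(u)\,c_\alpha\frac{1-\cos(te^{-u})}{(te^{-u})^{\alpha}}\,du\le h(u_*)\int(1-\cos v)\,\mu(dv)=h(u_*).$$

Therefore $\gamma\le\sqrt{e/r}$, and $T\gamma\le17\max\{1,\sqrt{L\Lambda}\}\le17\kappa$. This proves (6).

**Step 3: level zero.** The jumps are at most 1, so $m_4\le m_2\le m_\alpha$. Hence

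$$\mathrm EX_1^4=3m_2^2\|x\|_2^4+m_4\|x\|_4^4\le5m_\alpha^2\|x\|_2^4 .$$

We have $5m_\alpha^2\ge1$ and $\|x\|_2^\alpha\le d$. By (5) and Jensen's inequality, $\mathrm EV_0^2\le4(\mathrm EX_1^4)^{\alpha/2}\le20m_\alpha^2d^2$.

**Step 4: the random level.** We may assume $\alpha<2$. For a projection $X$ of level $\ell$, we have $\mathrm E[(1-\cos tX)(1-\cos t'X)]\le2z_\ell(t)$. Using this for $t<t'$, and symmetry,

$$\mathrm E(H_3^2\mid\ell)=\iint\big(\mathrm E[(1-\cos tX)(1-\cos t'X)]\big)^3\mu(dt)\mu(dt')\le16\int z_\ell^3\,\bar\mu\,d\mu .$$

Fix $t$ with $\Psi=\Psi(t)>0$, and put $y_\ell=2^{-\ell}\Psi$. Since $z_\ell\le\min\{1,y_\ell\}$,

$$4^\ell z_\ell^3\le\Psi^2\min\{y_\ell,y_\ell^{-2}\}.$$

These minima sum over $\ell$ to at most $10/3$. For $\ell\le T$, we have $\pi_\ell^{-1}\le4T$. For $\ell=T+j$, we have $\pi_\ell^{-1}\le T(2+j)^2$ and $y_\ell\le2^{-j}$, because $\Psi\le2D^5\le2^T$ by (6). Thus

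$$\sum_{\ell\ge1}\frac{4^\ell z_\ell^3}{\pi_\ell}\le T\Psi^2\Big(\frac{40}3+\sum_{j\ge1}(2+j)^22^{-j}\Big)\le32\,T\Psi^2 .$$

By the homogeneity of $\bar\mu$,

$$\Psi(t)\bar\mu(t)=\sum_{i:\,x_i\ne0}|x_i|^\alpha\,\psi(t|x_i|)\,\bar\mu(t|x_i|)\le\gamma\, m_\alpha d .$$

Combining these bounds with (5) and (1),

$$\mathrm EV_1^2\le512\,T\int\Psi^2\bar\mu\,d\mu\le512\,T\gamma\,m_\alpha^2d^2 .$$

Hence $\mathrm{Var}(\hat d_{(\alpha),mp})\le\frac6k(20+512\,T\gamma)\,d^2$, and (6) completes the proof. ∎

## B Proof of Lemma 3

Conditionally Gaussian inputs are a standard tool in sketching lower bounds [1], and Step 4 is a continuous form of Assouad's argument [19]. We take $\epsilon_0$ small, so that $D$ is large.

**Step 1: blocks that dominate at different exponents.** If $\Lambda=0$, let $J=1$ and $w=15$. Otherwise let

$$w=15\max\big\{1,\lceil\sqrt{L/\Lambda}\,\rceil\big\},\qquad J=1+\Big\lfloor\min\Big\{\frac L{4w},\frac{\Lambda w}{15}\Big\}\Big\rfloor .$$

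Checking the cases $\Lambda\le L$ and $\Lambda>L$ gives $J\ge\kappa/240$. For $j=1,\dots,J$, put

$$\alpha_j=b\,e^{-15(j-1)/w}\in[a,b],\qquad n_j=\lceil100/\epsilon^2\rceil\,2^{(j-1)w}.$$

Then $\sum_jn_j\le202\,D^{2/3}2^{L/4}\le D/L$. Define scales by $s_J=1$ and $s_l=2^{w/\beta_l}s_{l+1}$, where $\beta_l=\sqrt{\alpha_l\alpha_{l+1}}$. We have

$$\frac{n_{l+1}s_{l+1}^{\alpha_j}}{n_ls_l^{\alpha_j}}=2^{w(1-\alpha_j/\beta_l)} .$$

For $l\ge j$, the exponent is at most $w(1-e^{15/(2w)})\le-5$. For $l<j$, it is at least $w(1-e^{-15/(2w)})\ge5$, since $w\ge15$. Summing two geometric series gives

$$\sum_{l\ne j}n_ls_l^{\alpha_j}\le\tfrac1{15}\,n_js_j^{\alpha_j}\qquad\text{for every }j. \tag{7}$$

**Step 2: the input.** Take disjoint sets of coordinates $B_j$ with $|B_j|=n_j$. Let $\mathbf q$ range over the cube $\mathcal Q=[\frac14,\frac14+20\epsilon]^J\subset[\frac14,\frac12]^J$. For $i\in B_j$, set

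$$x_i=s_j\,2^{(\eta_i-1)/\alpha_j}g_i,\qquad \eta_i\sim\text{Bernoulli}(q_j),\quad g_i\sim N(0,1),$$

with all these variables independent. The remaining coordinates are zero.

Fix $\mathbf R$ and let $Y=\mathbf R^{\mathsf T}x$. We work in the span of the rows of $\mathbf R$ indexed by $\bigcup_jB_j$, which has dimension at most $k$. Given $\eta$, the vector $Y$ is centered Gaussian on this space, with covariance

$$\Sigma(\eta)=\Sigma_0+\sum_i\eta_iv_iv_i^{\mathsf T},$$

where $\Sigma_0\succ0$ and each $v_i$ is a fixed multiple of the $i$th row.

**Step 3: an information inequality.** For any measurable $f_1,\dots,f_J$ with $|f_j|\le1$, we claim that

$$\sum_{j=1}^J\Big(q_j\frac{\partial}{\partial q_j}\mathrm E_{\mathbf q}f_j(Y)\Big)^2\le6k . \tag{8}$$

Fix $j$, and write $f,q,B$ for $f_j,q_j,B_j$. Let $G(\eta)=\mathrm E(f(Y)\mid\eta)$. For a function of $\eta$, let $\Delta_i$ denote its value at $\eta_i=1$ minus its value at $\eta_i=0$. Then $\partial_q\mathrm Ef(Y)=\sum_{i\in B}\mathrm E\Delta_iG$.

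Let $S=\{i\in B:\eta_i=1\}$, and define the matrix

$$P=\big(v_i^{\mathsf T}\Sigma(\eta)^{-1}v_l\big)_{i,l\in S}.$$

It satisfies $0\preceq P\prec I$. Consequently $\operatorname{tr}P^2\le\operatorname{tr}P$, and

$$P_{il}^2\le P_{ii}P_{ll}\ \text{ for all }i,l,\qquad P_{il}^2\le(1-P_{ii})(1-P_{ll})\ \text{ for }i\ne l. \tag{9}$$

For $i\in B$, let $\tau_i$ be the value of $v_i^{\mathsf T}\Sigma(\eta)^{-1}v_i$ when $\eta_i$ is set to 1. It does not depend on $\eta_i$, and it equals $P_{ii}$ when $i\in S$. We split $\Delta_iG=\tau_i\Delta_iG+(1-\tau_i)\Delta_iG$.

*The first part.* Averaging over $\eta_i$ shows that

$$q\sum_{i\in B}\mathrm E[\tau_i\Delta_iG]=\mathrm E[f(Y)A],\qquad A=\sum_{i\in B}\tau_i\frac{\eta_i-q}{1-q}.$$

Averaging over $\eta_i$ and $\eta_l$ in each term of $A^2$ gives

$$\mathrm EA^2=\frac q{1-q}\sum_i\mathrm E\tau_i^2+q^2\sum_{i\ne l}\mathrm E[\Delta_l\tau_i\,\Delta_i\tau_l].$$

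The difference $\Delta_l\tau_i$ depends on neither $\eta_i$ nor $\eta_l$. When $i,l\in S$, it equals $-P_{il}^2/(1-P_{ll})$ by the Sherman–Morrison formula. Hence, by (9) and $q\le\frac12$,

$$\mathrm EA^2=\frac1{1-q}\,\mathrm E\sum_{i\in S}P_{ii}^2+\mathrm E\sum_{\substack{i,l\in S\\ i\ne l}}\frac{P_{il}^4}{(1-P_{ii})(1-P_{ll})}\le2\,\mathrm E\operatorname{tr}P .$$

*The second part.* Write $\Sigma=\Sigma(\eta)$. For $i\in S$, let $W_i$ be the likelihood ratio of $N(0,\Sigma-v_iv_i^{\mathsf T})$ to $N(0,\Sigma)$, evaluated at $Y$. Then $\Delta_iG=\mathrm E[f(Y)(1-W_i)\mid\eta]$, and so

$$q\sum_{i\in B}\mathrm E[(1-\tau_i)\Delta_iG]=\mathrm E[f(Y)A'],\qquad A'=\sum_{i\in S}(1-P_{ii})(1-W_i).$$

We have $\mathrm E(W_i\mid\eta)=1$. With $K_i=\Sigma^{-1/2}v_iv_i^{\mathsf T}\Sigma^{-1/2}$, a Gaussian integral gives

$$\mathrm E(W_iW_l\mid\eta)=\det(I-K_iK_l)^{-1/2}=(1-P_{il}^2)^{-1/2}\le1+\frac{P_{il}^2}{1-P_{il}^2}.$$

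By (9), $(1-P_{ii})(1-P_{ll})\le1-P_{ii}P_{ll}\le1-P_{il}^2$. Therefore $\mathrm E(A'^2\mid\eta)\le\sum_{i,l}P_{il}^2\le\operatorname{tr}P$.

By the Cauchy–Schwarz inequality, the $j$th term of (8) is at most $(\sqrt2+1)^2\,\mathrm E\operatorname{tr}P$. The traces for the $J$ blocks sum to $\operatorname{tr}\big(\Sigma^{-1}(\Sigma-\Sigma_0)\big)\le k$. This proves (8).

**Step 4: an accurate sketch detects every $q_j$.** Put

$$Z_j=\frac{d_{(\alpha_j)}}{n_js_j^{\alpha_j}\,\mathrm E|g|^{\alpha_j}},\qquad g\sim N(0,1).$$

By log-convexity of moments, $\mathrm E|g|^{2\alpha}/(\mathrm E|g|^\alpha)^2$ increases with $\alpha$, so it is at most 3 for $\alpha\le2$. With (7), this gives

$$\mathrm EZ_j\le\tfrac{16}{15},\qquad \mathrm{Var}(Z_j)\le4/n_1\le0.04\,\epsilon^2 .$$

The mean of $Z_j$ is affine in $\mathbf q$. The coefficient of $q_j$ is $\frac12$. The other coefficients are nonnegative and, by (7), sum to at most $\frac1{15}$. Let $\zeta_j$ be the mean at the center of $\mathcal Q$. Then $\mathrm EZ_j\ge\zeta_j+4\epsilon$ on the face of $\mathcal Q$ where $q_j$ is largest, and $\mathrm EZ_j\le\zeta_j-4\epsilon$ on the opposite face.

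An $\epsilon$-accurate sketch yields an estimate $\hat Z_j$. With probability at least $\frac23-0.04>0.6$, both $|Z_j-\mathrm EZ_j|\le\epsilon$ and $|\hat Z_j-Z_j|\le\epsilon Z_j\le2\epsilon$. So the polynomial $F_j(\mathbf q)=\Pr(\hat Z_j>\zeta_j)$ is at least $0.6$ on the first face and at most $0.4$ on the second. The average of $\partial F_j/\partial q_j$ over $\mathcal Q$ is therefore at least $1/(100\epsilon)$.

Apply (8) to the indicators of the events $\{\hat Z_j>\zeta_j\}$. Average over $\mathbf R$, over any randomness of the estimator, and over $\mathcal Q$. Since $q_j\ge\frac14$, Jensen's inequality gives $6k\ge J/(400\epsilon)^2$. ∎

## C Proof of Lemma 4

The Fisher information about $\log d$ in one sample from $S(\alpha,d)$ is at most 8. For $\alpha\ge\frac12$, the sample is $d^{1/\alpha}$ times a standard normal variable times an independent factor. Revealing that factor can only increase the information, and it makes it $2/\alpha^2$. For $\alpha<\frac12$, the representation in [3] writes the sample as $d^{1/\alpha}E^{1-1/\alpha}$ times an independent factor, with $E$ standard exponential. This gives the bound $(1-\alpha)^{-2}$.

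It follows that the squared Hellinger distance $\int(\sqrt{p}-\sqrt{p'})^2$ between $S(\alpha,d)$ and $S(\alpha,(1+\delta)d)$ is at most $2\delta^2$ for $\delta\ge0$.

Let $N=\lfloor\sqrt D/2\rfloor\ge1/\epsilon$ and $\beta\in[a,b]$. Let $x$ have one entry equal to 1, $N^2$ entries equal to $N^{-2/\beta}$, and zeros elsewhere. Obtain $x'$ by changing $\lceil6\epsilon N\rceil$ of the zeros to $N^{-1/\beta}$. The relative increase of $d_{(\alpha)}$ is at most

$$7\epsilon\,\frac{N^{1-\alpha/\beta}}{1+N^{2(1-\alpha/\beta)}}\le7\epsilon\,N^{-|1-\alpha/\beta|}.$$

At $\alpha=\beta$, the value rises from 2 to at least $2+6\epsilon$. Accuracy thus forces the laws of $\mathbf R^{\mathsf T}x$ and $\mathbf R^{\mathsf T}x'$ to have total variation distance at least $\frac13$. Total variation is at most the Hellinger distance, whose square is subadditive over independent samples. Hence

$$\frac19\le98\,\epsilon^2\sum_{j=1}^kN^{-2|1-\alpha_j/\beta|}\qquad\text{for all }\beta\in[a,b].$$

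Integrate against $d\beta/\beta$. In each term, the range $\alpha_j/\beta\ge\frac12$ contributes at most $2/\log N$, and the rest contributes at most $\Lambda/N$. Both are $O(1/L)$, since $\Lambda\le L$. Thus $\Lambda\le C\epsilon^2k/L$. ∎

## D Proof of Lemma 5

Constants in this proof may depend on $a,b,q$.

**Upper bound.** By Lemma 2, $k=O(\epsilon^{-2}\sqrt L)$ projections give accuracy $\epsilon/2$ with probability $0.9$. By (6), a column of level $\ell$ has at most $2^{-\ell}D^5$ jumps in expectation. By Markov's inequality, with probability at least $0.98$, all entries of $\mathbf R$ are bounded by $100kD^5$ and every column with $2^\ell>100kD^5$ is zero. The algorithm gives up if this event fails.

On this event, all projections and all weights of nonzero columns in (3) are $D^{O(1)}$. On a range of size $D^{O(1)}$, the functions $|y|^\alpha$, $\alpha\in[a,b]$, are Hölder continuous with exponent $\min\{a,1\}$ and constant $D^{O(1)}$. So rounding the entries of $\mathbf R$ to the nearest multiples of $D^{-C'}$, for a large constant $C'$, changes the estimate by at most $\epsilon/2$.

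This suffices, because $d_{(\alpha)}\ge1$ for a nonzero integer vector, and the estimate is 0 when $x=0$. Each of the $k$ rounded projections is maintained exactly in $O(L)$ bits.

**Lower bound.** We combine the blocks of Appendix B with the layering argument of [12] and the majority encoding of [11].

Make $\lfloor L\rfloor$ disjoint copies, called layers, of the $J$ blocks. They fit because $\sum_jn_j\le D/L$. Give block $j$ of layer $t$ the amplitude $a_{tj}=\lceil16^{t/a}s_j\rceil$. Since $1\le s_j\le D^{1/a}$, all amplitudes are $D^{O(1/a)}$.

Let $m$ be the largest odd integer not exceeding $1/(4800\epsilon^2)$. For each pair $(t,j)$, Alice holds an independent uniform string $y^{tj}\in\{\pm1\}^m$. Each coordinate $p$ has an independent public uniform string $\rho^p\in\{\pm1\}^m$. For $p$ in block $(t,j)$, Alice sets

$$x_p=a_{tj}\sigma_p,\qquad \sigma_p=\operatorname{sign}\langle y^{tj},\rho^p\rangle .$$

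She runs the algorithm on $x$ and sends its memory to Bob. By symmetry, $\mathrm E(\sigma_p\rho_i^p\mid y)=\theta\, y_i^{tj}$, where

$$\theta=\frac1m\mathrm E\Big|\sum_{i=1}^m\rho^p_i\Big|\ge\frac1{\sqrt{3m}}\ge40\epsilon .$$

The first inequality is Hölder's inequality with the second and fourth moments.

Suppose Bob knows the strings in all layers above $t$ and wants $y_i^{tj}$. He deletes those layers. He then subtracts $a_{tj}\rho_i^p$ from each coordinate $p$ of block $(t,j)$, and queries $\alpha_j$.

He knows the contribution of every other block exactly, since it does not depend on the signs. Block $(t,j)$ contributes $(2a_{tj})^{\alpha_j}$ times the number of $p$ with $\sigma_p\ne\rho_i^p$. Entries in block $(t',l)$ have magnitude at most $4\cdot16^{t'/a}s_l$. By (7) and a geometric sum over $t'\le t$,

$$d_{(\alpha_j)}\le16\big(\tfrac{16}{15}\big)^2\,16^{t\alpha_j/a}\,n_js_j^{\alpha_j}\le19\,n_ja_{tj}^{\alpha_j}.$$

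With probability at least $\frac23$, Bob therefore learns $\frac1{n_j}\sum_p\sigma_p\rho_i^p$ within $38\epsilon$. By Chebyshev's inequality, this average is within $\epsilon$ of $\theta y_i^{tj}$ with probability at least $0.99$. So he recovers $y_i^{tj}$ with probability greater than $0.6$.

Order Alice's bits by decreasing layer. By Fano's inequality [5], the memory has $\Omega(1)$ mutual information with each bit, given the earlier bits and the public randomness. By the chain rule, the memory has $\Omega(mJ\lfloor L\rfloor)=\Omega(\epsilon^{-2}L^{3/2})$ bits. ∎
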